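\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm{H}}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Learning mixtures of structured distributions over unknown lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a distribution $p$ over $[n]^D$ \emph{log-concave of rank $d$} if it is supported on a translate of a lattice of rank at most $d$ and satisfies $p(x)^2\ge p(x-y)p(x+y)$ there. Call it \emph{unimodal of rank $d$} if it satisfies $p(x)\ge\min\{p(x-y),p(x+y)\}$ there. For every fixed $d$ we learn arbitrary mixtures of $k$ such distributions in time $\mathrm{poly}(k,1/\eps,D,\log n)$. Each component may have its own unknown lattice, and it need not extend to a log-concave or unimodal function of real variables.
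\begin{itemize}
\item {\bf Log-concave distributions:} The algorithm reaches Hellinger distance $\eps$ from $\tilde O(k/\eps^{\max\{d+1,4\}})$ samples, independent of $n$ and $D$. For $d\ge3$ this is optimal up to logarithmic factors. In total variation distance, with no limit on time, the sample complexity is $\tilde\Theta(k/\eps^{(d+4)/2})$ for all $d$.
\item {\bf Unimodal distributions:} The corresponding bounds are $\tilde O(k\log(n)/\eps^{\max\{d+1,4\}})$, again optimal for $d\ge 3$, and $\tilde\Theta(k\log(n)/\eps^{(d+5)/2})$.
\end{itemize}
The results rest on a structure theorem. If a finite set $A\subset\Z^d$ contains every integer midpoint of two of its points, then all but an $\eps$ fraction of $A$ is a disjoint union of $O(\eps^{-(d-1)/2})$ sets, each cut out of a translated lattice by $O(1)$ linear inequalities.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}
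Chan, Diakonikolas, Servedio and Sun \cite{CDSS13} showed that a local inequality can make the size of a discrete domain irrelevant to learning. A mixture of $k$ log-concave distributions over $[n]$ can be learned from $k\cdot\tilde O(1/\eps^4)$ samples, and $n$ affects the running time only through the bit-length of a sample. For unimodal components the number of samples grows by a factor $\log n$. Their algorithm never decides which component produced which sample. Each component is close to a histogram, and overlaying $k$ histograms with $t$ bins gives one with at most $kt$ bins.

We ask whether this is a feature of the line or of the inequality. The inequality makes sense on any lattice.

\begin{definition}\label{def:main}
Let $p$ be a distribution over $[n]^D$, extended by zero to $\Z^D$. We say that $p$ is \emph{log-concave of rank $d$} if it is supported on a coset $a+\Lambda$ of a subgroup $\Lambda\subseteq\Z^D$ of rank at most $d$, and
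\[
p(x)^2\ge p(x-y)\,p(x+y)\qquad\text{for all }x\in a+\Lambda,\ y\in\Lambda .
\]
We say that $p$ is \emph{unimodal of rank $d$} if the same holds with the weaker inequality $p(x)\ge\min\{p(x-y),p(x+y)\}$.
\end{definition}

The first class contains the restriction of any log-concave function to the points of $[n]^D$ in such a coset. Examples are multinomial and multivariate hypergeometric distributions, truncated discrete Gaussians, and the uniform distribution on the feasible points of a convex integer program. The class is strictly larger than this. For instance, if $r\ge3$ is odd, then the points $(0,0),(1,0),(0,1),(r,r)$ have distinct parities, so every distribution on them satisfies the inequality. They generate $\Z^2$, and their convex hull contains about $r$ further lattice points.

Three things go wrong with the histogram method in this setting.
\begin{itemize}
\item Overlays are too large. Already $k$ segments in the plane can cross $\Omega(k^2)$ times, and $k$ arithmetic progressions can cut $[n]$ into $2^k$ parts.
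\item The VC inequality no longer removes $n$, since arithmetic progressions have unbounded VC dimension.
\item Continuous approximation theory does not apply. A region of negligible volume can hold most of the mass, and Definition~\ref{def:main} supplies no convex body to approximate.
\end{itemize}
We show that the conclusions of \cite{CDSS13} nevertheless hold in every fixed rank. Throughout, $d$ is fixed and implied constants may depend on it. The notation $\tilde O$ hides powers of $\log(k/\eps)$, and also of $\log\log n$ in the unimodal case. Learners must succeed with probability $9/10$.

\subsection{A general algorithm.}
A \emph{cell} is a finite set obtained by intersecting a coset of a lattice of rank at most $d$ with $O(1)$ open or closed halfspaces. We replace histograms by sums of uniform distributions on cells that may overlap. A distribution is \emph{$(\eps,t)$-layered} if all but $\eps^2$ of its mass is such a sum, of a certain cost at most $t$ (Definition~\ref{def:layered}). A histogram with $t$ bins has cost at most $t$, and mixing $k$ distributions multiplies the cost by at most $k$.

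\begin{theorem}\label{thm:general}
There is an algorithm that, given $k,t,\eps$ and $(kt/\eps^4)\cdot\mathrm{polylog}(kt/\eps)$ samples from a $k$-mixture of $(\eps,t)$-layered distributions over $[n]^D$, learns it to Hellinger distance $O(\eps\log(kt/\eps))$. It uses $\mathrm{poly}(k,t,1/\eps,D,\log n)$ bit operations.
\end{theorem}

The hypothesis is a mixture of uniform distributions on explicit cells. It can be evaluated and sampled in polynomial time.

\subsection{Applications of the general approach.}
A set $A\subseteq\Z^d$ is \emph{midconvex} if $x,y\in A$ and $(x+y)/2\in\Z^d$ imply $(x+y)/2\in A$. In the coordinates of $a+\Lambda$, the superlevel sets of a unimodal distribution are midconvex. The main work of the paper is the following description of such sets.

\begin{theorem}\label{thm:structure}
Every finite midconvex set $A\subset\Z^d$ has a partition $\mathcal P$ into cells such that, for all $L>0$,
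\[
\sum_{S\in\mathcal P}\min\{|S|,L\}=O\Big(L^{\frac2{d+1}}\,|A|^{\frac{d-1}{d+1}}\Big).
\]
In particular, the cells of size at least $\eps^{(d+1)/2}|A|$ number $O(\eps^{-(d-1)/2})$, and they contain all but $O(\eps|A|)$ points of $A$.
\end{theorem}

The exponent $(d-1)/2$ is the one needed to approximate a Euclidean ball by a polytope. At the other extreme, $L=1$ gives an exact partition into $O(|A|^{(d-1)/(d+1)})$ cells. This is the exponent in Andrews' bound on the number of vertices of a lattice polytope \cite{And63}.

In the next two theorems, the lower bounds assume that $D\ge d$, that $\eps$ is below a constant, and that $n\ge(k/\eps)^{C}$ for a constant $C$.

\smallskip\noindent{\bf Log-concave distributions.} Neither $n$ nor $D$ affects the number of samples.

\begin{theorem}\label{thm:lc}
Consider $k$-mixtures of log-concave distributions of rank $d$ over $[n]^D$.
\begin{enumerate}
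\item[(a)] They can be learned to Hellinger distance $\eps$ using $\tilde O(k/\eps^{\max\{d+1,4\}})$ samples and $\mathrm{poly}(k,1/\eps,D,\log n)$ bit operations. Every learner needs $\Omega(k/\eps^{d+1})$ samples.
\item[(b)] The sample complexity of learning them to total variation distance $\eps$ is $\tilde\Theta(k/\eps^{(d+4)/2})$.
\end{enumerate}
\end{theorem}

\noindent{\bf Unimodal distributions.} The price of the domain size is a single factor $\log n$, whatever the rank.

\begin{theorem}\label{thm:uni}
Consider $k$-mixtures of unimodal distributions of rank $d$ over $[n]^D$.
\begin{enumerate}
\item[(a)] They can be learned to Hellinger distance $\eps$ using $\tilde O(k\log(n)/\eps^{\max\{d+1,4\}})$ samples and $\mathrm{poly}(k,1/\eps,D,\log n)$ bit operations. Every learner needs $\Omega(k\log(n)/\eps^{d+1})$ samples.
\item[(b)] The sample complexity of learning them to total variation distance $\eps$ is $\tilde\Theta(k\log(n)/\eps^{(d+5)/2})$.
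\end{enumerate}
\end{theorem}

The algorithms in part (a) also learn in total variation distance. Two gaps remain. For $d\le2$ the bounds in part (a) do not match, and the estimators in part (b) take exponential time.

\subsection{Related work.}
\noindent{\bf Discrete domains.} For $d=D=1$ and $\Lambda=\Z$, the bounds of \cite{CDSS13} were improved to near-optimal ones in \cite{CDSS14,ADLS17}. Those algorithms remain better than ours in that case. Compton and Li \cite{CL26} treat univariate log-concave mixtures in Hellinger distance. In higher dimension, bounds independent of the domain size are known for special families such as Poisson multinomial distributions \cite{DKT15}. We know of no earlier such bound for general log-concave distributions on $\Z^2$, even for $k=1$.

\noindent{\bf Continuous domains.} For a single log-concave density on $\R^d$, the optimal exponent of $1/\eps$ is $d+1$ in Hellinger distance (for $d\ge2$) and $(d+4)/2$ in total variation distance \cite{KS16,KDR19}; see also \cite{DKS17}. The maximum likelihood estimate can be computed in polynomial time \cite{ADSSV19}. Ashtiani, Ben-David and Mehrabian \cite{ABM18} learn mixtures from $\tilde O(k/\eps^{(d+9)/2})$ samples by exhaustive search. These results use Lebesgue measure and global convexity. Theorem~\ref{thm:lc} shows that the exponents survive the loss of both.

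\noindent{\bf Techniques.} Greedy likelihood maximization for mixtures is due to Li and Barron \cite{LB99}; see \cite{BSZ15} for a related algorithm. Our version chooses a step size for each cell and assumes no bound on density ratios. We pass from likelihood to Hellinger distance as in \cite{BC91}. Describing components by sample points is the idea of compression schemes \cite{ABH20}. Coverings by Macbeath regions come from \cite{ELR70,BL88}; see \cite{AFM17} for polytope approximation and \cite{Bar08} for lattice polytopes. Slicing a thin body into lattice hyperplanes follows Lenstra \cite{Len83}. The dyadic induction in Lemma~\ref{lem:move} is the usual one for approximately midpoint convex functions \cite{NN93}. The case $d=1$ of Theorem~\ref{thm:structure} is known \cite{BBKR23}.

\smallskip\noindent{\bf Paper structure.} Section~\ref{sec:prelim} collects tools. Section~\ref{sec:alg} proves Theorem~\ref{thm:general}, and Section~\ref{sec:structure} proves Theorem~\ref{thm:structure}. Section~\ref{sec:apps} combines them and gives the lower bounds.

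\section{Preliminaries and notation}\label{sec:prelim}
For distributions $p,q$ let $\dtv(p,q)=\frac12\|p-q\|_1$ and $\dhel(p,q)^2=1-\sum_x\sqrt{p(x)q(x)}$. Then $\dtv\le\sqrt2\,\dhel$. The uniform distribution on a finite set $S$ is $u_S$. We assume $0<\eps\le1/2$ and $t\ge1$.

A \emph{basis box} of a lattice $\Gamma$ is a set $\{\sum_ic_ie_i:|c_i|\le1\}$, where $(e_i)$ is a basis of $\Gamma$. For a convex body $K\subset\R^d$ and an interior point $x$, let
\[
B(x)=(K-x)\cap(x-K).
\]
The set $x+B(x)$ is the \emph{Macbeath region} of $x$. If $o$ is the centroid of $K$, then $o-K\subseteq d(K-o)$, and so $K\subseteq o+dB(o)$.

\subsection{Basic tools.}
The following facts from the geometry of numbers are standard \cite{GL87}. Part (b) holds because $d\lambda B$ contains a fundamental domain, (c) follows from Mahler's transference theorem, and (d) is Blichfeldt's inequality.

\begin{fact}\label{fact:gon}
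Let $\Gamma\subset\R^d$ be a lattice of full rank and let $B=-B$ be a convex body. Let $\lambda=\lambda(B,\Gamma)$ be the least number such that $\lambda B$ contains $d$ linearly independent vectors of $\Gamma$.
\begin{enumerate}
\item[(a)] If $v_1,\dots,v_d\in\Gamma$ are independent, then $\Gamma$ has a basis of vectors of the form $\sum_jc_jv_j$ with $|c_j|\le1$. In particular $d^2\lambda B$ contains a basis box.
\item[(b)] The number of points of $\Gamma$ in any translate of $rB$ lies between $(r-d\lambda)_+^d$ and $(r+d\lambda)^d$ times $\vol B/\det\Gamma$.
\item[(c)] These points lie on $O(1+r/\lambda)$ parallel lattice hyperplanes.
\item[(d)] If the points of $\Gamma$ in a convex body $P$ do not lie in one hyperplane, then there are $O(\vol P/\det\Gamma)$ of them.
\end{enumerate}
\end{fact}

A \emph{cap} of $K$ is its intersection with a closed halfspace.

\begin{fact}[\cite{BL88}; see also \cite{Bar08}]\label{fact:wet}
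The union of all caps of $K$ of volume at most $v\cdot\vol K$ has volume $O(v^{2/(d+1)})\cdot\vol K$.
\end{fact}

We include proofs of two familiar properties of Macbeath regions.

\begin{lemma}\label{lem:mac}
Let $x$ be an interior point of $K$.
\begin{enumerate}
\item[(a)] If $y\in x+\tau B(x)$ with $0\le\tau<1$, then $(1-\tau)B(x)\subseteq B(y)\subseteq(1+\tau)B(x)$.
\item[(b)] Some closed halfspace $H\supseteq x+2B(x)$ satisfies $K\cap H\subseteq x+(3d+2)B(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $y=x+\tau b$ with $b\in B(x)$. For $w\in B(x)$ we have $y\pm(1-\tau)w=\tau(x+b)+(1-\tau)(x\pm w)\in K$. For $w\in B(y)$, the point $x\pm w/(1+\tau)$ is a convex combination of $y\pm w$ and $x-b$.

(b) Let $g$ be the centroid of the polar body $(K-x)^\circ$, and let $H=\{x+y:\langle g,y\rangle\ge-2\}$. (If $g=0$, take any halfspace containing both $K$ and $x+2B(x)$.) Since $g$ lies in the polar, $H\supseteq x+2B(x)$. Let $x+y\in K\cap H$. For every $a$ in the polar, $((d+1)g-a)/d$ is also in the polar. Hence $\langle a,-y\rangle\le d-(d+1)\langle g,y\rangle\le3d+2$. Thus $\pm y\in(3d+2)(K-x)$.
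\end{proof}

We use two algorithmic results. In fixed dimension, the lattice points of a rational polytope can be counted in polynomial time \cite{Bar94}, and hence sampled by bisection. Given $N$ distributions, one of which is within total variation distance $\eps$ of $p$, we can select one within distance $O(\eps)$ from $O(\log(N)/\eps^2)$ samples, with probability $0.99$ \cite{DL01}.

\section{Learning mixtures of $(\eps,t)$-layered distributions}\label{sec:alg}

Let $\beta_p(S)=|S|\min_{x\in S}p(x)$. This is the largest $\beta$ with $\beta u_S\le p$.

\begin{definition}\label{def:layered}
A distribution $p$ is \emph{$(\eps,t)$-layered over} a family $\cD$ of finite sets if there are finitely many $S_i\in\cD$ and weights $a_i>0$ such that
\[
\sum_ia_iu_{S_i}\le p,\qquad\sum_ia_i\ge1-\eps^2,\qquad\sum_i\frac{a_i}{\sqrt{\beta_p(S_i)}}\le\sqrt t .
\]
If no family is named, $\cD$ is the family of all cells.
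\end{definition}

We first assume that a finite family $\cD$ is given. We then build one from samples, and finally pass to mixtures.

\subsection{First scenario: a known family of sets.}
Let $N=|\cD|$, let $q_0=\frac1N\sum_{S\in\cD}u_S$, and let $U$ be the support of $q_0$. For a mixture $q$ of the distributions $u_S$, write $\bar q=q+\eps^2q_0$. Put $\tau=\eps^2/\sqrt t$. Let $G$ consist of $0$ and the powers of two in $(\tau^2/2,1]$.

\begin{framed}
\noindent Algorithm \textsc{Fit-Layers}$(p,\cD,t,\eps)$:

\noindent{\bf Input:} sample access to $p$; a family $\cD$, with sizes and membership tests; parameters $t,\eps$
\begin{enumerate}
\item Set $T=\lceil(4t/\eps^2)\ln(1/\eps)\rceil$. Draw $m=\lceil(T\ln(N|G|)+4)/\eps^2\rceil$ samples $x_1,\dots,x_m$.
\item Start from $q=q_0$. Repeat $T$ times: among the distributions $q'=(q+\eta u_S)/(1+\eta)$ with $S\in\cD$ and $\eta\in G$, replace $q$ by one that maximizes $\prod_{j:x_j\in U}\bar q'(x_j)$.
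\item Return $h=\bar q/(1+\eps^2)$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:fit}
If $p$ is $(\eps,t)$-layered over $\cD$, then with probability at least $0.96$ the output satisfies $\dhel(p,h)=O(\eps\log(N/\eps))$.
\end{theorem}
\begin{proof}
Take $S_i,a_i$ from Definition~\ref{def:layered}, and write $u_i=u_{S_i}$ and $\beta_i=\beta_p(S_i)$. The terms with $\beta_i<\tau^2$ have total weight at most $\tau\sqrt t=\eps^2$. Discard them, and let $g=\sum_ia_iu_i$ be what remains. Choose $\eta_i\in G$ with $\tau\sqrt{\beta_i}/2<\eta_i\le\tau\sqrt{\beta_i}$, and put $\theta_i=\eta_i/\beta_i$. Then
\begin{equation}\label{eq:steps}
\eta_iu_i\le\theta_ip,\qquad\sum_ia_i\theta_i\le\eps^2,\qquad\sum_ia_i/\eta_i\le2t/\eps^2 .
\end{equation}
On the support of $p$ define $r=(p-g+\sum_ia_i\theta_iu_i)/p\ge0$. Its mean under $p$ is at most $3\eps^2$. Let $\hat\E$ denote the sample mean. By Markov's inequality, $\hat\E r\le150\eps^2$ with probability $0.98$. We assume this from now on.

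Let $\tilde p=\min\{p,Nq_0\}$. Since $u_S\le Nq_0$ for all $S\in\cD$, we have $\tilde p\ge g$. On the support of $p$, define $\ell_q=\ln(\tilde p/\bar q)$ inside $U$ and $\ell_q=0$ outside. Put $\Phi(q)=\hat\E\ell_q$ and $Z=1+\ln(N/\eps^2)$, so that $1+\ell_q\le Z$. Each round of the algorithm makes the move that minimizes $\Phi$.

\emph{Progress.} We claim that on the support of $p$,
\begin{equation}\label{eq:pointwise}
\sum_i\frac{a_iu_i}{\bar q+\theta_ip}\ge1+\ell_q-Z^2r .
\end{equation}
Put $z=1+\ell_q$. The claim is clear outside $U$, where $r=1$, and it is clear where $z\le0$. Elsewhere $p/\bar q\ge e^{\ell_q}\ge z$, so
\[
\frac p{\bar q+\theta_ip}\ge\frac z{1+\theta_iz}\ge z-\theta_iz^2 .
\]
Multiplying by $a_iu_i/p$ and summing over $i$ gives (\ref{eq:pointwise}).

The move $(S_i,\eta_i)$ gives $\bar q'\ge(\bar q+\eta_iu_i)/(1+\eta_i)$. By (\ref{eq:steps}) and the inequalities $y/(1+y)\le\ln(1+y)\le y$, it lowers $\Phi$ by at least
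\[
\eta_i\Big(\hat\E\frac{u_i}{\bar q+\theta_ip}-1\Big).
\]
Sum these quantities with weights $a_i/\eta_i$. By (\ref{eq:pointwise}) the result is at least $\Phi(q)-150Z^2\eps^2$. If this is positive, then by (\ref{eq:steps}) the best move reduces it by a factor $1-\eps^2/(2t)$. Also $\Phi$ never increases, because $0\in G$. Since $\Phi(q_0)\le Z$, the final $q$ has $\Phi(q)\le151Z^2\eps^2$.

\emph{Generalization.} There are at most $(N|G|)^T$ possible final states $q$. Fix one, with output $h$. At points of $U$ where $p>\tilde p$ we have $\bar q\le2\tilde p$. Therefore
\[
\E_p\,e^{-\ell_q/2}\le\sum_x\sqrt{\tilde p(x)\bar q(x)}+2\|p-\tilde p\|_1\le1-\dhel(p,h)^2+5\eps^2 .
\]
Apply Markov's inequality to $e^{-m\Phi(q)/2}$ and take a union bound. With probability $0.98$, every possible final state satisfies
\[
\dhel(p,h)^2\le\frac{\Phi(q)}2+5\eps^2+\frac{T\ln(N|G|)+4}m\le\frac{\Phi(q)}2+6\eps^2.\qedhere
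\]
\end{proof}

\subsection{Second scenario: unknown cells.}
We cannot use the family of all cells, because its size depends on $n$. Instead we describe cells in coordinates supplied by sample points. Below, $C_0$ and $C_1$ are sufficiently large integer constants.

\begin{framed}
\noindent Algorithm \textsc{List-Cells}$(Y,\beta)$:

\noindent{\bf Input:} a finite set $Y\subset\Z^D$; a threshold $0<\beta\le1/2$

\smallskip\noindent Do the following for each $0\le j\le d$ and each tuple $y_0,\dots,y_{j^2+j+2}$ of points of $Y$ whose first $j+1$ points are an affine basis of its affine hull.
\begin{enumerate}
\item Write points of this hull as $y_0+\sum_{i=1}^j\xi_i(y_i-y_0)$. Let $\Gamma'$ be the lattice generated by all the differences $y_i-y_0$.
\item Consider every lattice $\Gamma\subseteq\Z^D$ that contains $\Gamma'$ with index at most $C_0$. Consider also every system of at most $C_0$ affine inequalities in $\xi$ with integer coefficients of absolute value at most $C_0/\beta$.
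\item For each such pair, list the set of points of $y_0+\Gamma$ that satisfy the system and have $\|\xi\|_\infty\le C_1$, if it is nonempty.
\end{enumerate}
\end{framed}

The resulting family $\cD(Y,\beta)$ grows with $Y$ and has $(|Y|/\beta)^{O(1)}$ members. In a basis of $\Gamma$, each member is the set of integer points of a rational polytope of dimension at most $d$. So its size can be computed in polynomial time.

\begin{lemma}\label{lem:list}
Let $S$ be a cell on which $p\ge s>0$, and let $Y$ contain $O(\log(1/\delta)/\beta)$ independent samples from $p$, where $\delta\le1/2$. With probability at least $1-\delta$, there are $O(1)$ disjoint members of $\cD(Y,\beta)$ that lie in $S$ and cover all but $O(\beta/s)$ of its points.
\end{lemma}
\begin{proof}
We use induction on the affine dimension $j$ of $S$, with a fresh batch of samples for each dimension. Each step creates $O(1)$ cells of lower dimension and multiplies the number of defining inequalities by $O(1)$. Hence all constants stay bounded.

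We may assume $s|S|>\beta$. Since $p\ge s|S|u_S$, with probability $1-\delta/C$ the batch contains $C\log(1/\delta)$ independent uniform points of $S$. Here $C$ is as large a constant as we wish. This settles the case $j=0$.

For $j\ge1$, work in the affine hull of $S$. Let $\Gamma$ be generated by $S-S$, and normalize volume so that $\det\Gamma=1$. Let $K=\conv S$ have centroid $o$. Then $S$ consists of all points of a coset of $\Gamma$ in $K$. If $\lambda(B(o),\Gamma)$ exceeds a small constant, Fact~\ref{fact:gon}(c) splits $S$ into $O(1)$ cells of lower dimension, and we are done. Otherwise $|S|=\Theta(\vol K)$ by Fact~\ref{fact:gon}(b).

\emph{Finding coordinates.} By John's theorem there are a constant $c>0$ and $j+1$ translates of $cB(o)$ in $K$ with the following property: any choice of one point from each spans a simplex of volume $\Omega(\vol K)$. By Fact~\ref{fact:gon}(b), each translate contains $\Omega(|S|)$ points of $S$. So with constant probability, uniform points $y_0,\dots,y_j$ span such a simplex. Cramer's rule then gives $\|\xi\|_\infty\le C_1$ on $K$.

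\emph{Finding the lattice.} Condition on such $y_0,\dots,y_j$. Suppose that $\Gamma''\subseteq\Gamma$ has index $I$ and contains their differences. By Fact~\ref{fact:gon}(d), $y_0+\Gamma''$ contains an $O(1/I)$ fraction of $S$. There are at most $I^{j^2}$ sublattices of index $I$, since each is generated by $I\Gamma$ and $j$ further vectors. After $j^2+2$ more uniform points, the index of $\Gamma'$ therefore exceeds $C_0$ with probability at most
\[
\sum_{I>C_0}I^{j^2}\,O(1/I)^{j^2+2}\le1/2 .
\]
So each tuple gives both the coordinates and the lattice with constant probability. Except with probability a small multiple of $\delta$, some tuple in the batch does.

\emph{Rounding.} Consider the inequalities $f\ge0$ or $f>0$ that define $S$. Drop those that hold on the whole box $\|\xi\|_\infty\le C_1$, and scale the others so that their linear parts in $\xi$ have norm one. Their constant terms are then $O(1)$. For each $f$ choose an affine $f'$ whose coefficients are multiples of $1/\lceil1/\beta\rceil$ and which satisfies $f-O(\beta)\le f'<f$ on the box. The inequalities $f'\ge0$ define a set $S_0\subseteq S$ that is either empty or listed.

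Split $S\setminus S_0$ according to the first inequality $f'\ge0$ that fails. Each part is a cell inside a convex set of volume $O(\beta\vol K)$. By Fact~\ref{fact:gon}(d), it either has $O(\beta|S|)\le O(\beta/s)$ points or has lower dimension. Discard the parts of the first kind, and apply the induction hypothesis to the others.
\end{proof}

\subsection{Main result (third scenario): mixtures.}

\begin{lemma}\label{lem:mix}
A $k$-mixture of $(\eps,t)$-layered distributions is $(\eps,kt)$-layered.
\end{lemma}
\begin{proof}
Let $p=\sum_c\mu_cp_c$ with $\mu_c>0$. Concatenate the lists of cells, multiplying the weights of the $c$-th list by $\mu_c$. Since $\beta_p(S)\ge\mu_c\beta_{p_c}(S)$, the last sum in Definition~\ref{def:layered} is at most $\sum_c\sqrt{\mu_ct}\le\sqrt{kt}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $(S_i,a_i)$ be the list given by Lemma~\ref{lem:mix}, and write $\beta_i=\beta_p(S_i)$. Put $\beta=\eps^4/(kt)$, and let $Y$ consist of $O(\log(1/\eps)/\beta)$ samples. Apply Lemma~\ref{lem:list} to each $S_i$, with $s=\beta_i/|S_i|$ and $\delta=\eps^2$. By Markov's inequality, with probability $0.95$ the cells for which it fails have total weight at most $20\eps^2$. Discard these.

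Replace every other $S_i$ by the subsets $S'$ that the lemma provides, with weights $a_i|S'|/|S_i|$. Each $S'$ contributes at most $a_i/\sqrt{\beta_i}$ to the last sum in Definition~\ref{def:layered}. The weight lost is at most
\[
\sum_ia_i\min\{1,O(\beta/\beta_i)\}\le O(\sqrt\beta)\sum_i\frac{a_i}{\sqrt{\beta_i}}=O(\eps^2).
\]
So $p$ is $(O(\eps),O(kt))$-layered over $\cD(Y,\beta)$, a family of $(kt/\eps)^{O(1)}$ sets. Run \textsc{Fit-Layers} with these parameters on fresh samples, and apply Theorem~\ref{thm:fit}. All the arithmetic is on rationals of polynomial bit-length.
\end{proof}

\section{Decomposing midconvex sets}\label{sec:structure}

The proof of Theorem~\ref{thm:structure} has two parts. We first show that a midconvex set either lies on a few hyperplanes or contains all points of some lattice that are deep inside its convex hull. We then cut the deep part into cells, and the rest into sets of lower dimension.

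\subsection{From midpoints to convexity.}
Fix $R=4^{d+2}$ and $\lambda_0=1/(12Rd^2)$. Let $Q$ be the least power of two with $Q\ge48Rd^3$.

\begin{proposition}\label{prop:fill}
Let $A\subset\Z^d$ be finite and midconvex, and suppose that $A$ cannot be covered by $Q^d$ hyperplanes. Then, after an integer translation, $A$ lies in a full-rank lattice $\Gamma\subseteq\Z^d$ with the following properties. Write $K=\conv A$ and $\lambda(x)=\lambda(B(x),\Gamma)$.
\begin{enumerate}
\item[(i)] The centroid $o$ of $K$ has $\lambda(o)\le\lambda_0/2$.
\item[(ii)] Every $x\in\Gamma$ in the interior of $K$ with $\lambda(x)\le2\lambda_0$ belongs to $A$.
\end{enumerate}
\end{proposition}

The idea is to take midpoints of whole boxes of points. A box contains points of every parity, so parity no longer prevents averaging.

Let $\Gamma\subseteq\Z^d$ have full rank, and let $E$ be a basis box of $\Gamma$. For $x\in\R^d$ and a coset $\gamma\in\Z^d/\Gamma$, we say that $(x,\gamma)$ is a \emph{cluster of radius $\rho$} if $\gamma\cap(x+\rho E)$ is a nonempty subset of $A$. This intersection is always nonempty when $\rho\ge1/2$. Write $[v]$ for the coset of $v$. If the index of $\Gamma$ is odd, then $\alpha[v]$ is well defined for every dyadic rational $\alpha$. If $v\in\Gamma$ we set $\alpha[v]=0$, whatever the index.

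\begin{lemma}\label{lem:move}
Let $(x,0)$ be a cluster of radius $\rho\ge16$, and let $v\in A$. Suppose that $v\in\Gamma$ or that $\Gamma$ has odd index. Then for every dyadic $\alpha\in[0,1/2]$, the pair $((1-\alpha)x+\alpha v,\ \alpha[v])$ is a cluster of radius $\rho/2-3$.
\end{lemma}
\begin{proof}
We first prove an averaging rule. Let $(x_1,\gamma_1)$ and $(x_2,\gamma_2)$ be clusters of radii $\rho_1,\rho_2$ with $\rho_1+\rho_2\ge3$, and let $2\gamma=\gamma_1+\gamma_2$. We claim that $((x_1+x_2)/2,\gamma)$ is a cluster of radius $(\rho_1+\rho_2)/2-1$.

In the coordinates of $E$, the points of each cluster form a product of progressions of step one. Each progression reaches within distance one of both ends of its side of the box. So the sumset of the two clusters contains every point of $\gamma_1+\gamma_2$ in $x_1+x_2+(\rho_1+\rho_2-2)E$. Thus every $z\in\gamma$ in the claimed box is the midpoint of two points of $A$. Since $z\in\Z^d$, it lies in $A$. This proves the rule.

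Now $(v,[v])$ is a cluster of radius $0$. By the rule, both endpoints $\alpha=0$ and $\alpha=1/2$ give clusters of radius $\rho/2-1$. Every other dyadic $\alpha\in[0,1/2]$ is the midpoint of an endpoint and a dyadic number in $[0,1/2]$ with smaller denominator. By induction it gives a cluster of radius $\frac12\big((\rho/2-1)+(\rho/2-3)\big)-1=\rho/2-3$.
\end{proof}

\begin{lemma}\label{lem:grow}
If $(x,0)$ is a cluster of radius $R$, then $A$ contains every point of $\Gamma$ in $\frac12\big(x+\conv(A\cap\Gamma)\big)$.
\end{lemma}
\begin{proof}
Let $v\in A\cap\Gamma$. Dyadic numbers are dense, so Lemma~\ref{lem:move} holds for all real $\alpha\in[0,1/2]$ with radius $\rho/2-4\ge\rho/4$. By Carath\'eodory's theorem, each point $z$ of the stated set has the form $x/2+\sum_{i=1}^{d+1}\alpha_iv_i$, where $v_i\in A\cap\Gamma$, $\alpha_i\ge0$ and $\sum_i\alpha_i=1/2$. Move the cluster toward $v_1,\dots,v_{d+1}$ in turn, using the fraction $\alpha_i/(1/2+\alpha_1+\dots+\alpha_i)\le1/2$ at step $i$. Before each step the radius is at least $R/4^d=16$. The last cluster is centered at $z$.
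\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fill}]
\emph{A first cluster.} Some residue class modulo $Q$ contains $d+1$ affinely independent points of $A$. After a translation they are $0,Qv_1,\dots,Qv_d$ with $v_i\in\Z^d$. Let $\Delta$ be their convex hull. For $2^j\le Q$, any average of $2^j$ vertices of $\Delta$ (with repetition) is an integer point. For $j\ge1$ it is the midpoint of two averages of $2^{j-1}$ vertices, so by induction it lies in $A$. Hence $A\supseteq\Delta\cap\Gamma_0$, where $\Gamma_0$ is generated by the $v_i$. Let $E_0$ be the basis box of the $v_i$. Note that $\Delta$ contains a translate of $(Q/2d)E_0$.

Call a lattice $\Gamma$ with $\Gamma_0\subseteq\Gamma\subseteq\Z^d$ \emph{occupied} if, for some basis box, it has a cluster $(x,0)$ of radius $R$. We have shown that $\Gamma_0$ is occupied. There are finitely many lattices between $\Gamma_0$ and $\Z^d$, so we may choose a maximal occupied one, $\Gamma$.

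\emph{The lattice $\Gamma$ contains $A$.} By Fact~\ref{fact:gon}(a), $\Gamma$ has a basis box $E\subseteq dE_0$. By Lemma~\ref{lem:grow}, $A$ contains all points of $\Gamma$ in a translate of $\Delta/2$. So with respect to $E$ there is a cluster $(y,0)$ of radius $\rho=Q/(4d^2)\ge12Rd$. Suppose that $A\not\subseteq\Gamma$. We find a lattice $\Gamma\subsetneq\Gamma'\subseteq\Z^d$ with
\begin{equation}\label{eq:bigger}
\Gamma'\cap\big(y+(\rho/4)E\big)\subseteq A .
\end{equation}

If the index of $\Gamma$ is even, choose $w\in\Z^d\setminus\Gamma$ with $2w\in\Gamma$. Reducing modulo $\Gamma$, we may assume $w\in E$. Each $z\in w+\Gamma$ in $y+(\rho-1)E$ is the midpoint of the points $z\pm w\in A$. So $\Gamma'=\Gamma+\Z w$ satisfies (\ref{eq:bigger}).

If the index $I$ is odd, choose $v\in A\setminus\Gamma$. Apply Lemma~\ref{lem:move} with $\alpha=j/2^l$, where $0\le j<I$ and $l$ is large. The resulting clusters have radius $\rho/2-3$, and their centers lie in $y+E$. Their cosets run through the whole subgroup generated by $[v]$. So $\Gamma'=\Gamma+\Z v$ satisfies (\ref{eq:bigger}).

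In both cases $\Gamma'$ has a basis box inside $dE$, by Fact~\ref{fact:gon}(a). Then (\ref{eq:bigger}) shows that $\Gamma'$ is occupied, which contradicts maximality.

\emph{Part (i).} We have $Qv_i\in K-K\subseteq2dB(o)$. So $\lambda(o)\le2d/Q\le\lambda_0/2$.

\emph{Part (ii).} Call $x\in\R^d$ \emph{good} if $(x,0)$ is a cluster of radius $R$ for some basis box of $\Gamma$. Good points lie in $K$. Suppose that $x$ is good, and that a basis box $F$ satisfies $y+3RF\subseteq K$ and $y-x\in F$. Then $(2y-x)+2RF\subseteq K$, which means $y+RF\subseteq(x+K)/2$. By Lemma~\ref{lem:grow}, $y$ is good. The box $F$ may differ from the one used at $x$. This freedom lets us approach a curved boundary.

Let $x_0$ be good, and let $\lambda(x)\le2\lambda_0$. By Fact~\ref{fact:gon}(a) there are basis boxes $F_1,F_2$ with $o+12RF_1\subseteq K$ and $x+6RF_2\subseteq K$. The point $y_0=(x_0+o)/2$ satisfies $y_0+6RF_1\subseteq(x_0+K)/2\subseteq K$, so it is good. By convexity, $y+3RF_1\subseteq K$ for $y$ in the first half of the segment from $y_0$ to $x$, and $y+3RF_2\subseteq K$ for $y$ in the second half. Walking along the segment in steps that lie in $F_1\cap F_2$, we find that $x$ is good. If $x\in\Gamma$, then $x\in A$.
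\end{proof}

\subsection{Constructing the partition.}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The second statement follows from the first by taking $L=\eps^{(d+1)/2}|A|$. We prove the first by induction on $d$.

For $d=1$, every gap between consecutive points of $A$ is odd. Two adjacent gaps then have an even sum, so they are equal. Thus $A$ is an arithmetic progression, which is a single cell.

Let $d\ge2$, and put $\kappa=\frac{d-1}{d+1}$ and $\kappa'=\frac{d-2}d<\kappa$. The intersection of $A$ with any convex set is midconvex. By a \emph{piece} we mean either a cell or a midconvex set that lies in a hyperplane. By induction, a piece with $O(V)$ points has a partition into cells such that, for all $L$,
\begin{equation}\label{eq:piece}
\sum_S\min\{|S|,L\}=O\big(\min\{V,\ L^{1-\kappa'}V^{\kappa'}\}\big).
\end{equation}
The right side is $O(L^{1-\kappa}V^\kappa)$. So we are done if $Q^d$ hyperplanes cover $A$.

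Otherwise, take $\Gamma,K,o,\lambda(\cdot)$ from Proposition~\ref{prop:fill}, and normalize volume so that $\det\Gamma=1$. By Lemma~\ref{lem:mac}(a), $\lambda\le\lambda_0$ on $o+B(o)/2$. All points of $\Gamma$ in this set therefore belong to $A$, and Fact~\ref{fact:gon}(b) gives $\vol K=O(|A|)$.

\emph{Step 1: covering the deep part.} Let $K_0$ be the set of interior points $x$ of $K$ with $\lambda(x)\le\lambda_0$. Choose a maximal set of points $x_i\in K_0$ such that the bodies $x_i+B_i/10$ are disjoint, where $B_i=B(x_i)$. This set is finite, because $\vol B(x)=\Omega(1)$ on $K_0$. For each $x\in K_0$, the body $x+B(x)/10$ meets some $x_i+B_i/10$. Lemma~\ref{lem:mac}(a) then gives $B(x)\subseteq\frac{11}9B_i$, and so $x\in x_i+B_i/4$.

By John's theorem there are polytopes $P_i$ with $O(1)$ facets such that
\[
x_i+B_i/4\subseteq P_i\subseteq x_i+B_i/2 .
\]
They cover $K_0$. We have $\lambda\le2\lambda_0$ on $P_i$, so $P_i\cap\Gamma\subseteq A$. If $P_j$ meets $P_i$, then $B_i/3\subseteq B_j\subseteq3B_i$ and $x_j+B_j/10\subseteq x_i+3B_i$. Comparing volumes, each $P_i$ meets $O(1)$ others.

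Consider the indices with $V/2<\vol B_i\le V$. By Lemma~\ref{lem:mac}, each point of the disjoint bodies $x_i+B_i/10$ lies in a cap of volume $O(V)$. Fact~\ref{fact:wet} therefore gives
\begin{equation}\label{eq:count}
\#\{i:V/2<\vol B_i\le V\}=O\big((|A|/V)^\kappa\big).
\end{equation}

\emph{Step 2: covering the rest.} Call $i$ \emph{thin} if $\lambda(x_i)\ge\lambda_0/2$. For thin $i$, let $H_i$ be the halfspace that Lemma~\ref{lem:mac}(b) assigns to $x_i$. We claim that these halfspaces cover $A\setminus K_0$.

Let $z\in A\setminus K_0$, and put $z_s=(1-s)z+so$. By Lemma~\ref{lem:mac}(a), $\lambda$ is continuous in the interior of $K$. It tends to infinity at the boundary, where $\vol B(x)$ tends to zero. Also $\lambda(z_{1/2})\le2\lambda(o)\le\lambda_0$. So $x=z_s$ has $\lambda(x)=\lambda_0$ for some $s\in(0,1/2]$. Since $2x-z=z_{2s}\in K$, we have $z\in x+B(x)$. Choose $i$ with $x\in x_i+B_i/4$. Then $\frac34B_i\subseteq B(x)\subseteq\frac54B_i$. Hence $i$ is thin and $z\in x_i+2B_i\subseteq H_i$, as claimed.

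\emph{Step 3: making the pieces disjoint.} We partition $A$ so that each index $i$ receives $O(1)$ pieces, all inside $x_i+(3d+2)B_i$. Since $\lambda(x_i)\le\lambda_0$, Fact~\ref{fact:gon}(b) shows that these pieces have $O(\vol B_i)$ points.

First, assign each point of $A$ that lies in some $H_i$ to the least such thin index. The set assigned to $i$ is the intersection of $A$ with a convex set, because the complement of a halfspace is convex. It lies in $K\cap H_i\subseteq x_i+(3d+2)B_i$. As $i$ is thin, Fact~\ref{fact:gon}(c) splits it into $O(1)$ pieces.

The set $A'$ of remaining points is also the intersection of $A$ with a convex set, and by Step 2 it lies in $K_0$. For each $i$, split $P_i\setminus\bigcup_{j<i}P_j$ into $O(1)$ convex sets $W$, each defined by $O(1)$ strict or weak inequalities. This is possible because $P_i$ meets only $O(1)$ other polytopes. The sets $A'\cap W$ partition $A'$. There are two cases.
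\begin{itemize}
\item If $P_i$ meets no $H_j$, then $A'\cap W=\Gamma\cap W$, which is a cell.
\item Suppose that $y\in P_i\cap H_j$ for a thin $j$. For every $w\in B(y)$, one of $y\pm w$ lies in $K\cap H_j$. Hence $B_i\subseteq2B(y)\subseteq4(3d+2)B_j$, and so $\lambda(x_i)=\Omega(\lambda(x_j))=\Omega(1)$. Fact~\ref{fact:gon}(c) now splits the midconvex set $A'\cap W$ into $O(1)$ pieces.
\end{itemize}

\emph{Step 4: counting.} Partition each piece as in (\ref{eq:piece}), and group the indices by powers of two $V$. By (\ref{eq:count}), the total is at most a constant times
\[
\sum_{V\le L}(|A|/V)^\kappa\,V+\sum_{V>L}(|A|/V)^\kappa L^{1-\kappa'}V^{\kappa'} .
\]
Since $\kappa'<\kappa<1$, both sums are geometric, and both are $O(|A|^\kappa L^{1-\kappa})$.
\end{proof}

\section{Learning mixtures of log-concave and unimodal distributions}\label{sec:apps}

\subsection{Layering a single component.}
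Let $p$ be unimodal of rank $d$, and let $0<\alpha\le1/2$. For $i\ge0$ put $s_i=(1+\alpha)^{-i}$ and $A_i=\{x:p(x)\ge s_i\}$. Each $A_i$ is midconvex in the coordinates of $a+\Lambda$. Put $J=\log(1/\alpha)$ if $p$ is log-concave, and $J=\log(n/\alpha)$ otherwise.

\begin{lemma}\label{lem:levels}
There is a set $I$ of $O(J/\alpha)$ indices, forming at most $2^d$ intervals, such that $\sum_{i\in I}(s_i-s_{i+1})\mathbf 1_{A_i}$ is at most $p$ and has mass $1-O(\alpha)$.
\end{lemma}
\begin{proof}
The sum over all $i\ge0$ lies between $p/(1+\alpha)$ and $p$. The support of $p$ lies in an affine space of dimension at most $d$, so it has at most $n^d$ points. In the unimodal case it therefore suffices to keep the indices with $s_i\ge\alpha/n^d$.

Now let $p$ be log-concave. Split $a+\Lambda$ into at most $2^d$ cosets $\pi$ of $2\Lambda$. Let $p$ attain its maximum $M_\pi$ on $\pi$ at the point $z_\pi$. The map $x\mapsto(x+z_\pi)/2$ sends $\pi$ injectively into $a+\Lambda$. Hence
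\[
\sum_{x\in\pi}\sqrt{p(x)M_\pi}\le\sum_{x\in\pi}p\Big(\frac{x+z_\pi}2\Big)\le1 .
\]
So the points of $\pi$ with $p(x)<\alpha^2M_\pi$ have total mass at most $\alpha$. Keep the indices with $s_i\in[\alpha^3M_\pi,M_\pi]$ for some $\pi$. At every other point $x$ of $\pi$, the omitted terms sum to at most $\alpha^3M_\pi\le\alpha p(x)$.
\end{proof}

\begin{theorem}\label{thm:layered}
With $\alpha=\eps^2$, the distribution $p$ is $(O(\eps),t)$-layered for
\[
t=O\big(J\,\eps^{-\max\{d-3,0\}}\log^2(1/\eps)\big).
\]
\end{theorem}
\begin{proof}
For each $i\in I$, partition $A_i$ by Theorem~\ref{thm:structure}. Keep the cells $S$ with $|S|\ge\eps^{d+1}|A_i|$, and give each the weight $(s_i-s_{i+1})|S|$. The kept cells cover a $1-O(\eps^2)$ fraction of $A_i$, so the total weight is $1-O(\eps^2)$.

There are $O(2^{l(d-1)/(d+1)})$ cells with size between $2^{-l}|A_i|$ and $2^{1-l}|A_i|$. So the kept cells satisfy
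\[
\sum_S\sqrt{|S|}\le\sqrt{|A_i|}\sum_{1\le2^l\le2\eps^{-d-1}}O\Big(2^{\frac{l(d-3)}{2(d+1)}}\Big)\le b\sqrt{|A_i|},
\]
where $b=O(\eps^{-\max\{d-3,0\}/2}\log(1/\eps))$. We have $\beta_p(S)\ge s_i|S|$ and $\alpha s_i/2\le s_i-s_{i+1}\le\alpha s_i$. By Cauchy--Schwarz, the last sum in Definition~\ref{def:layered} is at most
\[
b\sum_{i\in I}\alpha\sqrt{s_i|A_i|}\le b\sqrt{\alpha|I|}\Big(\sum_{i\in I}\alpha s_i|A_i|\Big)^{1/2}\le b\sqrt{2\alpha|I|}=O(b\sqrt J).\qedhere
\]
\end{proof}

Now apply Theorem~\ref{thm:general}, with $\eps$ reduced by a factor $O(\log(kJ/\eps))$. This proves the upper bounds in Theorems~\ref{thm:lc}(a) and~\ref{thm:uni}(a).

\subsection{Sample complexity in total variation distance.}
Let $p$ be a $k$-mixture. Apply Lemma~\ref{lem:levels} to each component, with $\alpha=\eps$. Divide its index set into windows of at most $w$ consecutive indices, where $w=\lceil1/\eps\rceil$ in the log-concave case and $w=1$ in the unimodal case. This takes $O(J)$ and $O(J/\eps)$ windows, respectively. For a window $\{i_0,\dots,i_1\}$ define
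\[
\hat A=\{(x,j):0\le j\le i_1-i_0,\ x\in A_{i_0+j}\}.
\]
In the log-concave case $\hat A$ is midconvex in $(a+\Lambda)\times\Z$, because the $s_i$ form a geometric sequence. We apply Theorem~\ref{thm:structure} to it in rank $d+1$. In the unimodal case we apply the theorem in rank $d$. In both cases we keep the large cells, which cover a $1-O(\eps)$ fraction of $\hat A$. Over all components and windows, the number of kept cells is at most
\[
M=O(kJ\eps^{-d/2})\quad\text{(log-concave)},\qquad M=O(kJ\eps^{-(d+1)/2})\quad\text{(unimodal)}.
\]

Give the point $(x,j)$ of such a cell the mass $\mu(s_{i_0+j}-s_{i_0+j+1})$, where $\mu$ is the mixing weight of its component. Within a window this mass is proportional to $(1+\eps)^{-j}$, so it varies by a factor of at most $5$. The sum of these measures has mass $1-O(\eps)$, and its $x$-marginal is at most $p$. Put the missing mass at $j=0$. This gives a distribution $\hat p$ whose $x$-marginal is $p$.

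Let $\beta=\eps/M$, and let $Y$ consist of $O(\log(M)/\beta)$ samples from $p$. We may regard them as first coordinates of samples from $\hat p$. The known set $\hat Y=Y\times\{0,\dots,w-1\}$ then contains those samples. Apply Lemma~\ref{lem:list} in rank $d+1$ to each kept cell. Take $\delta=1/(20M)$, and let $s$ be the least point mass of that cell's own measure. With probability $0.95$, every cell is replaced by $O(1)$ members of $\cD(\hat Y,\beta)$, and the total mass lost is $O(M\beta)=O(\eps)$.

Each member of $\cD(\hat Y,\beta)$ determines a known distribution: weight its points by $(1+\eps)^{-j}$, normalize, and project to $x$. We have shown that $p$ is $O(\eps)$-close to a mixture of $O(M)$ of these $(M/\eps)^{O(1)}$ distributions. Rounding the mixing weights leaves $\exp(O(M\log(M/\eps)))$ candidates. Hypothesis selection uses $O(M\log(M/\eps)/\eps^2)$ further samples. This proves the upper bounds in Theorems~\ref{thm:lc}(b) and~\ref{thm:uni}(b).

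\subsection{Lower bounds.}
We use Assouad's method \cite{DL01} with the usual caps and bumps; compare \cite{KS16}. Suppose that distributions $p_\sigma$, $\sigma\in\{0,1\}^M$, have two properties:
\begin{itemize}
\item changing one bit of $\sigma$ moves $p_\sigma$ by at most $\gamma$ in $\dhel^2$;
\item any \emph{far} pair, meaning one that differs in at least $M/10$ bits, is at distance more than $2\eps$ in the metric of interest.
\end{itemize}
An $\eps$-learner then recovers a uniformly random $\sigma$ with at most $M/5$ wrong bits in expectation. With $c/\gamma$ samples, for a small constant $c$, each bit is wrong with probability at least $0.4$. So $\Omega(1/\gamma)$ samples are necessary.

Each construction below places $k$ functions of the stated form on disjoint regions of $\R^d$, each with its own bits. We restrict their sum to a grid of mesh $\eta^2$ and normalize, where $\eta$ is a small parameter. The result is a $k$-mixture of the required kind. On this grid, counts in the sets below agree with volumes up to a common scale and constant factors. We perturb only one half of each region. A constant fraction of the mass is then unaffected by $\sigma$, so normalization changes distances by at most constant factors.

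A ball has $\Theta(\eta^{-(d-1)/2})$ disjoint caps of relative height $\eta$ in one half of it. Each has relative volume $\Theta(\eta^{(d+1)/2})$, and deleting any of them leaves a convex set. Let $J=\lceil c\log n\rceil$ for a small constant $c$. Each construction then fits in $[n]^d$ when $n\ge(k/\eps)^C$.

\smallskip\noindent{\bf Hellinger distance.} For log-concave components, use the indicator of a unit ball, with $\sigma$ specifying which caps are deleted. Then $\gamma=O(\eta^{(d+1)/2}/k)$, and far pairs have $\dhel^2=\Omega(\eta)$.

For unimodal components, use $\sum_{j=1}^J2^{-jd}\mathbf 1_{K_j}$, where the $K_j$ are concentric balls of radii $2^j$ with some caps deleted. These sets are convex and nested, and each term has mass $\Theta(1)$. Now $\gamma=O(\eta^{(d+1)/2}/(kJ))$, and far pairs still have $\dhel^2=\Omega(\eta)$. Taking $\eta$ to be a large multiple of $\eps^2$ proves both lower bounds in part (a).

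\smallskip\noindent{\bf Total variation distance.} For log-concave components, use
\[
2d-|x|^2+c\eta\sum_i\sigma_i\psi\big((x-x_i)/\sqrt\eta\big)
\]
on $[0,1]^d$. Here $\psi\ge0$ is a fixed smooth bump, and the $\Theta(\eta^{-d/2})$ translates have disjoint supports. For small $c$ this function is positive and concave, and hence log-concave. We have $\gamma=O(\eta^{2+d/2}/k)$, and far pairs have $\dtv=\Omega(\eta)$.

For unimodal components, use $\sum_{j\le J/\eta}\eta\,r_j^{-d}\mathbf 1_{K_j}$, where $K_j$ is the ball of radius $r_j=(1+2\eta)^j$ with some caps deleted. Leave the outermost $\lceil1/\eta\rceil$ balls intact. The sets are again convex and nested, and all the caps are disjoint. Each cap carries probability $\Theta(\eta^{(d+1)/2}/(kJ))$, and its bit changes the function on it by a relative amount $\Theta(\eta)$. So $\gamma=O(\eta^{(d+5)/2}/(kJ))$. There are $\Theta(kJ\eta^{-(d+1)/2})$ caps in all, so far pairs have $\dtv=\Omega(\eta)$. Taking $\eta$ to be a large multiple of $\eps$ completes the proofs of Theorems~\ref{thm:lc} and~\ref{thm:uni}.

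\section{Conclusions and future work}
The three-point inequality that defines log-concavity on the line is enough for efficient learning in every fixed rank. Up to logarithmic factors, mixing costs a factor $k$, and the size of the domain, the ambient dimension and the unknown lattices cost no samples.

The remaining gaps concern the dependence on $\eps$. Can the total variation bounds be attained in polynomial time while keeping the dependence on $k$ nearly linear? Can the factor $1/\eps^4$ be improved efficiently for $d\le2$? The second question is open even for log-concave distributions on $k$ unknown arithmetic progressions in $[n]$.

\begin{thebibliography}{ADSSV19}\small
\bibitem[ABH+20]{ABH20} H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian and Y.~Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM} 67, 2020.
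\bibitem[ABM18]{ABM18} H.~Ashtiani, S.~Ben-David and A.~Mehrabian. Sample-efficient learning of mixtures. \emph{AAAI}, 2018.
\bibitem[ADLS17]{ADLS17} J.~Acharya, I.~Diakonikolas, J.~Li and L.~Schmidt. Sample-optimal density estimation in nearly-linear time. \emph{SODA}, 2017.
\bibitem[ADSSV19]{ADSSV19} B.~Axelrod, I.~Diakonikolas, A.~Sidiropoulos, A.~Stewart and G.~Valiant. A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. \emph{NeurIPS}, 2019.
\bibitem[AFM17]{AFM17} S.~Arya, G.~da Fonseca and D.~Mount. On the combinatorial complexity of approximating polytopes. \emph{Discrete Comput. Geom.} 58, 2017.
\bibitem[And63]{And63} G.~Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. AMS} 106, 1963.
\bibitem[B\'ar08]{Bar08} I.~B\'ar\'any. Random points and lattice points in convex bodies. \emph{Bull. AMS} 45, 2008.
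\bibitem[Bar94]{Bar94} A.~Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Math. Oper. Res.} 19, 1994.
\bibitem[BBKR23]{BBKR23} I.~Banakh, T.~Banakh, M.~Kolinko and A.~Ravsky. Midconvex sets in Abelian groups. Preprint, 2023.
\bibitem[BC91]{BC91} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem[BL88]{BL88} I.~B\'ar\'any and D.~Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
\bibitem[BSZ15]{BSZ15} A.~Bhaskara, A.~T.~Suresh and M.~Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689, 2015.
\bibitem[CDSS13]{CDSS13} S.~Chan, I.~Diakonikolas, R.~Servedio and X.~Sun. Learning mixtures of structured distributions over discrete domains. \emph{SODA}, 2013. arXiv:1210.0864.
\bibitem[CDSS14]{CDSS14} S.~Chan, I.~Diakonikolas, R.~Servedio and X.~Sun. Efficient density estimation via piecewise polynomial approximation. \emph{STOC}, 2014.
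\bibitem[CL26]{CL26} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Learning multivariate log-concave distributions. \emph{COLT}, 2017.
\bibitem[DKT15]{DKT15} C.~Daskalakis, G.~Kamath and C.~Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. \emph{FOCS}, 2015.
\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[ELR70]{ELR70} G.~Ewald, D.~Larman and C.~A.~Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17, 1970.
\bibitem[GL87]{GL87} P.~Gruber and C.~Lekkerkerker. \emph{Geometry of Numbers}, 2nd ed. North-Holland, 1987.
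\bibitem[KDR19]{KDR19} G.~Kur, Y.~Dagan and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.
\bibitem[KS16]{KS16} A.~Kim and R.~Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2016.
\bibitem[LB99]{LB99} J.~Li and A.~Barron. Mixture density estimation. \emph{NIPS}, 1999.
\bibitem[Len83]{Len83} H.~W.~Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.
\bibitem[NN93]{NN93} C.~T.~Ng and K.~Nikodem. On approximately convex functions. \emph{Proc. AMS} 118, 1993.
\end{thebibliography}

\end{document}
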